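# LABEL COMPLEXITY OF LEARNING ARBITRARILY MANY CONSTRAINTS FROM MARKOV TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In constraint learning from human feedback, a trajectory is unsafe when the largest of $N$ cumulative costs is positive. The existing guarantee grows with $N$, and ignoring the cost structure gives a bound exponential in the horizon $H$. We determine the label complexity when both $N$ and $H$ are unrestricted. Suppose that trajectories come from a known Markov policy and known dynamics with $q$ state-action pairs, and that labels are noisy but informative. The task is to misclassify a trajectory of margin at least $\gamma H$ with probability at most $\delta$. For fixed $0<\delta\le\gamma\le1/16$ and large $q$, the worst-case number of labels is

$$q^{\Theta(\gamma^{-1}\log\log(1/\delta))}.$$

The lower bound holds for every form of binary feedback, including adaptive queries and policy feedback. The upper bound requires no mixing assumption. It is information-theoretic, and its constant factor is not explicit.

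## 1 INTRODUCTION

The paper *Foundation of Scalable Constraint Learning from Human Feedback* (Anonymous, n.d.), hereafter FSCL, shows that an oracle separating safe from unsafe trajectories is enough to check a chance constraint. It estimates this oracle by a maximum of cumulative costs, and its Theorem 1 bounds the error through a covering number. With $N$ tabular cost functions, that bound scales as $N|\mathcal S|^2|\mathcal A|$ up to logarithms. The alternative considered there is an arbitrary function of the trajectory, which has exponentially many parameters in $H$.

An annotator's idea of safety may involve an enormous number of constraints. We therefore ask how far the dependence on $N$ can be reduced without paying for the horizon. For data from a Markov policy, it turns out that the label complexity stops growing with $N$. The level at which it stops is a power of $|\mathcal S||\mathcal A|$, and we determine the exponent up to an absolute constant when $\delta\le\gamma$.

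In Section 3, we prove that the exponent is $\Omega(\gamma^{-1}\log\log(1/\delta))$. Thus the permitted error probability enters the *degree* of the polynomial, even at a fixed margin.

In Section 4, we prove the matching upper bound, which is the harder part. Standard concentration gives only the exponent $O(\gamma^{-2}\log(1/\delta))$. Our improvement combines a multiscale sampler for arbitrary Markov chains with a concentration inequality whose tails are doubly exponential.

In Section 5, we treat mean-square error under linear feedback. A least-squares method with explicit features attains the optimal order of the exponent without knowing the policy or the dynamics.

## 2 BACKGROUND AND NOTATIONS

We write $[n]=\{1,\dots,n\}$, $\mathbb I$ for an indicator, and $\operatorname{dist}$ for Hamming distance. Logarithms are natural unless a base is shown.

### 2.1 Trajectories and Constraints

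Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, initial distribution $P_1$ and dynamics $P$. As in FSCL, a policy is a map $\pi:[H]\times\mathcal S\to\Delta(\mathcal A)$, and we call such policies *Markov*. The random trajectory $T$ has law $\mathbb P^\pi$. Given costs $c_1,\dots,c_N:\mathcal S\times\mathcal A\times\mathcal S\to[-1,1]$, set

$$\nu(\tau)=\max_{n\in[N]}\sum_{h=1}^H c_n(s_h,a_h,s_{h+1}).$$

A trajectory is unsafe if $\nu(\tau)>0$. The number $N$ is finite but otherwise arbitrary.

### 2.2 Learning the Oracle

A trajectory $\tau$ receives a label $y\in\{-1,+1\}$ drawn from $\rho(\cdot|\tau)$. The feedback assumption in FSCL is qualitative, so it allows labels arbitrarily close to fair coins. To count labels we use a quantitative condition.

**Assumption 1.** *For every trajectory, $(2\rho(+1|\tau)-1)\operatorname{sign}\nu(\tau)\ge|\nu(\tau)|/(4H)$.*

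It holds for noiseless labels, for logistic feedback $\rho(+1|\tau)=1/(1+e^{-\nu(\tau)})$, and for *linear feedback* $\rho(+1|\tau)=(1+\nu(\tau)/H)/2$.

**Definition 1 (Label complexity).** *The error of a $\{-1,+1\}$-valued classifier $d$ at margin $\gamma$ is*

$$\operatorname{err}_\gamma(d)=\mathbb P^\pi\big(|\nu(T)|\ge\gamma H,\ d(T)\ne\operatorname{sign}\nu(T)\big).$$

*Let $K^\star(q,\gamma,\delta)$ be the least $K$ with the following property. For every horizon, every MDP with $|\mathcal S||\mathcal A|\le q$ and every Markov policy, some learner attains $\mathbb E\operatorname{err}_\gamma\le\delta$ from $K$ independent labeled trajectories, for all $N$, all costs and all feedback satisfying Assumption 1. The learner knows $P_1$, $P$ and $\pi$, but not $N$, the costs or $\rho$.*

## 3 HOW MANY LABELS ARE UNAVOIDABLE?

Table 1 collects the results.

**Table 1: Exponent of $q$ in the worst-case number of labels, as $q\to\infty$.**

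| Criterion | Lower bound | Upper bound |
|---|---|---|
| Error $\delta$ at margin $\gamma$ | $\Omega(\gamma^{-1}\log\log\frac1\delta)$ | $O(\gamma^{-1}\log\log\frac1{\gamma\delta})$ |
| Root-mean-square error $\varepsilon$ for $\nu/H$, linear feedback | $\Omega(1/\varepsilon)$ | $O(1/\varepsilon)$ |

The lower bound applies to a stronger learner than that of Definition 1. This learner may adaptively ask any $K$ yes/no questions about the costs. The proof is in Appendix A.

**Theorem 1.** *Let $0<\gamma\le1/8$ and $0<\delta\le1/16$, and put*

$$b=\lfloor1/(8\gamma)\rfloor,\qquad u=\lfloor\tfrac12\log_2\log_2(1/\delta)\rfloor,\qquad k=(2u-1)b.$$

*For every $m\ge2$ and every $H$ divisible by $k$, there are an MDP with $km$ states and two actions, a Markov policy, and a family of cost systems with $N=m^k$ such that the following holds. Any learner that receives $K$ binary answers and attains $\mathbb E\operatorname{err}_\gamma\le\delta$ throughout the family has*

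$$K\ \ge\ \delta\,m^{ub}.$$

The double logarithm arises as follows. A trajectory selects about $4^u$ hidden bits, each from a table with $m^{ub}$ entries. These bits describe a hypergraph, and $\nu$ is an affine function of its transversal number. The transversal number changes slowly enough to be written as a maximum of bounded cumulative costs. Its extreme values have probability at least $2^{-4^u}\ge\delta$, so the learner cannot ignore them.

**Remark 1.** At $\delta=1/16$, the bound reads $K\ge N/16$. Letting $m$ and then $b$ grow shows that any bound $C(\gamma,\delta)N^aq^{a'}$ with absolute exponents must have $a\ge1$. Among bounds of that form, the linear dependence on $N$ in FSCL is optimal.

## 4 MATCHING THE LOWER BOUND

### 4.1 A Small Family of Decision Functions

Put $Z_h=(S_h,A_h)$ for $h\in[H+1]$, with a fixed dummy action at time $H+1$. This is a Markov chain on at most $q$ letters, possibly time-inhomogeneous. View it as a step function $Z(t)=Z_{\lceil t(H+1)\rceil}$ on $(0,1)$. Changing one letter changes $\nu$ by at most $4$. Hence $f=\nu/H$ satisfies

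$$|f|\le1,\qquad |f(z)-f(z')|\le8\operatorname{Leb}\{t:z(t)\ne z'(t)\}.\tag{1}$$

Our upper bounds use no other property of the costs. The following covering theorem is proved in Appendix B.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $\gamma,\delta\in(0,1/8]$, some finite $C(\gamma,\delta)$ has the following property. Every Markov chain on $q$ letters, of any length, admits a family $\mathcal C$ of functions with*

$$\log|\mathcal C|\le C(\gamma,\delta)\,q^{C_0\gamma^{-1}\log\log(1/(\gamma\delta))}$$

*such that each $f$ satisfying (1) has some $g\in\mathcal C$ with $\mathbb P(|f(Z)-g(Z)|>\gamma)\le\delta$.*

The proof has two main steps. First, we generate the chain from independent seeds, each of which influences only one time interval. On a large enough event, the seeds can be shortened until the sum of (interval length) $\times$ (number of bits) is $O(\log q)$. Second, we show that a bounded-difference function of such seeds is close to a function of small groups of seeds, except with doubly exponentially small probability.

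### 4.2 Theoretical Analysis

Appendix C turns the cover into a learner.

**Theorem 3.** *There is an absolute constant $C_1$ such that, for all $\gamma,\delta\in(0,1/8]$ and some finite $C'(\gamma,\delta)$,*

$$K^\star(q,\gamma,\delta)\le C'(\gamma,\delta)\,q^{C_1\gamma^{-1}\log\log(1/(\gamma\delta))}\qquad\text{for all }q.$$

Combining this with Theorem 1, applied with $m=\lfloor q/(2k)\rfloor$, gives our main conclusion.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, whenever $0<\delta\le\gamma\le1/16$,*

$$c\,\frac{\log\log(1/\delta)}{\gamma}\le\liminf_{q\to\infty}\frac{\log K^\star}{\log q}\le\limsup_{q\to\infty}\frac{\log K^\star}{\log q}\le C\,\frac{\log\log(1/\delta)}{\gamma}.$$

**Remark 2.** The Markov assumption cannot be dropped. Let the state be the time step, and let a history-dependent policy play a uniform word from a binary code with distance at least $H/4$ and size at least $e^{H/8}$. Give each codeword $z$ a sign $\xi_z$ and the cost $c_z(h,a)=\xi_z/16-\frac12\mathbb I(a\ne z_h)$. Then $\nu(z)=\xi_zH/16$. The signs are arbitrary, so $\Omega(e^{H/8})$ labels are needed at $\gamma=\delta=1/16$, although $q=O(H)$.

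## 5 AN EXPLICIT LEAST-SQUARES METHOD

The constant in Theorem 3 comes from a compactness argument. For mean-square error, the features and the rate can be written down.

Call a family of open dyadic subintervals of $(0,1)$ a *tree* if it contains every dyadic ancestor of each member. For a tree, consider all functions of the values of $Z$ at the midpoints of its intervals. Let $\mathcal V_D$ be the span of these functions over all trees with fewer than $D$ intervals. There are at most $4^s$ trees of size $s$, so $\dim\mathcal V_D\le(4q)^D$. The space does not depend on $N$, $P_1$, $P$ or $\pi$.

**Theorem 4.** *Assume a Markov policy and linear feedback, and let $D\ge2$ be a power of two. Fit $K$ independent labeled trajectories by least squares over $\mathcal V_D$, and clip the result to $[-1,1]$. For an absolute constant $C$, the resulting $\widehat f$ satisfies*

$$\mathbb E\Big(\widehat f(T)-\frac{\nu(T)}H\Big)^2\le\frac{1024}{D^2}+C\,\frac{(4q)^D(1+\log K)}K.$$

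*Conversely, let $\varepsilon\le1/32$, $b=\lfloor1/(32\varepsilon)\rfloor$ and $m\ge2$. On some MDP with $bm$ states and two actions, any method with worst-case mean-square error at most $\varepsilon^2$ needs $m^b/16$ labels.*

The proof is in Appendix D.

## 6 RELATED WORK

**Constraint Learning:** The model and the maximum-of-sums decision function are from FSCL. Its Theorem 1 bounds in-sample error and permits adaptively collected data. Our upper bounds concern fresh trajectories from a fixed Markov policy, and Remark 2 shows that some such restriction is needed to remove $N$. Lu and Yi (2026) study the number of transition samples needed in chance-constrained MDPs, a different resource from safety labels.

**Learning Lipschitz Functions and Maxima of Sums:** The closest approximation results we know assume product structure or a functional inequality. Feldman and Vondrák (2015) approximate maxima of nonnegative additive functions on the uniform cube in degree $O(1/\varepsilon)$. Bizeul and Klartag (2025) study the entropy and learning of Lipschitz functions under log-concave measures. For dependent data, Kanade and Mossel (2015) assume spectral properties of a sampler, and Chandrasekaran et al. (2026) assume a pinned Poincaré inequality. For independent coordinates, the usual noise-operator argument approximates functions satisfying (1) in degree $O(\gamma^{-1}\log(1/(\gamma\delta)))$. We know of no earlier upper or lower bound with $\log\log(1/\delta)$ in the exponent, even in that case.

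**Tools:** Lemma 2 uses a pointwise form of the interval decomposition of Markov chain entropies due to Kawabata and Yeung (1992). Lemma 3 applies soft covering (Wyner, 1975; Han and Verdú, 1993). Lemma 4 uses the limit approach to hypergraph regularity and its conditional independence structure (Tao, 2007; Elek and Szegedy, 2012). We combine it with Shearer's counting argument (Chung et al., 1986) and Herbst's argument (see Ledoux, 2001). Learning from a cover goes back to Benedek and Itai (1991), and our decision-list update resembles that of Tosh and Hsu (2022). Appendix D adapts the decomposition of Efron and Stein (1981).

## 7 CONCLUSION

For data from a known Markov policy and known dynamics, the cost of learning the safety oracle with a margin is bounded independently of $N$ and $H$. When $\delta\le\gamma\le1/16$, its exponent in $|\mathcal S||\mathcal A|$ is $\Theta(\gamma^{-1}\log\log(1/\delta))$. These results concern prediction under the data distribution and do not address policy optimization. An explicit constant and an efficient algorithm for Theorem 3 remain open.

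## REFERENCES

Anonymous. Foundation of scalable constraint learning from human feedback. Manuscript under double-blind review, n.d.

G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 1986.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics*, 2012. arXiv:0810.4062.

V. Feldman and J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. In *FOCS*, 2015.

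L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

V. Kanade and E. Mossel. MCMC learning. In *COLT*, 2015.

T. Kawabata and R. Yeung. The structure of the I-measure of a Markov chain. *IEEE Transactions on Information Theory*, 1992.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

T. Tao. A correspondence principle between (hyper)graph theory and probability theory, and the (hyper)graph removal lemma. *Journal d'Analyse Mathématique*, 2007.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*, 2022.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

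## A PROOF OF THEOREM 1

**The MDP.** Let $\mathcal S=[k]\times[m]$, with the initial state uniform on $\{1\}\times[m]$. The action *stay* keeps the state. The action *next* moves from $(i,x)$ to a uniform element of $\{i+1\}\times[m]$, cyclically in $i$. The policy plays *next* exactly when $h$ is a multiple of $H/k$. During the first $H$ steps, the trajectory thus spends $H/k$ steps in each of $(1,X_1),\dots,(k,X_k)$, where $X$ is uniform on $[m]^k$.

**The costs.** Split $[k]$ into $2u-1$ groups of size $b$. For a $u$-element set $R\subset[2u-1]$, let $x_R$ denote the $ub$ coordinates of $x$ in the groups indexed by $R$. The number of such sets is $r=\binom{2u-1}u\le4^{u-1}$. Since $r+3\le4^u\le\log_2(1/\delta)$, we have $\delta\le2^{-r-3}$.

Draw an independent fair bit $\xi(R,x_R)$ for every $R$ and every value of $x_R$. Let $t(x)$ be the least size of a subset of $[2u-1]$ that meets every $R$ with $\xi(R,x_R)=1$. Then $0\le t(x)\le u$. Moreover, $t(x)=0$ when all $r$ bits of $x$ are zero, and $t(x)=u$ when all are one.

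Changing a coordinate in group $j$ affects only bits with $j\in R$, and adding $j$ to a transversal meets all those sets. Hence $t$ is $1$-Lipschitz in Hamming distance. Put $\varphi(x)=(t(x)-u/2)/(2k)$, so that $|\varphi|\le1/4$. For each $z\in[m]^k$, define

$$c_z\big((i,x),a,s'\big)=\varphi(z)-\tfrac12\mathbb I(x\ne z_i)\in[-1,1].$$

The Lipschitz property gives

$$\frac{\nu(T)}H=\max_z\Big\{\varphi(z)-\frac{\operatorname{dist}(X,z)}{2k}\Big\}=\varphi(X).$$

If the $r$ bits of $X$ all agree, then $|\nu(T)|/H=u/(4k)>1/(8b)\ge\gamma$.

**The information bound.** Condition on the learner's randomness and on any unlabeled trajectories, all of which are independent of $\xi$. The string $O$ of answers satisfies $I(\xi;O)\le K$. Order the hidden bits arbitrarily. By their independence, every index set $J$ satisfies

$$I(\xi_J;O)\le\sum_{e\in J}I(\xi_e;O\mid\xi_{<e}).$$

Let $J_x$ index the $r$ bits of $x$. Each index lies in $J_x$ for a fraction $m^{-ub}$ of all $x$. By the chain rule, the average of $I(\xi_{J_x};O)$ over $x$ is at most $Km^{-ub}$.

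On a fresh trajectory, consider the event that all $r$ bits are one and the prediction is $-1$, or all are zero and the prediction is $+1$. Its probability is some $p\le\delta$. If the bits were independent of the answers, its probability would be $p_0=2^{-r}$. Data processing and convexity of binary relative entropy give

$$Km^{-ub}\ge\operatorname{kl}(p\|p_0)\ge\frac{(p_0-p)^2}{2p_0}\ge\frac{p_0}8\ge\delta.\qquad\square$$

## B PROOF OF THEOREM 2

It suffices to prove the theorem with failure probability $2\delta$. Fix $\gamma$ and $\delta$. Unused letters can be added to the alphabet, so we may assume that $q$ is large in terms of $\gamma$ and $\delta$. Every $o(1)$ below refers to $q\to\infty$ and is uniform over chains and their lengths.

### B.1 Reduction to Checkpoints

Let $L$ be the least integer with $2^L\ge128\gamma^{-2}\log(2/\delta)$. For $0\le j\le L$, put

$$G_j=\{(2i-1)2^{-j-1}:i\in[2^j]\},\qquad Z^j=(Z(t))_{t\in G_j},$$

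and let $G_{-1}=\emptyset$. These grids are pairwise disjoint.

**Lemma 1.** *If $f$ satisfies (1) and $g(z)=\mathbb E[f\mid Z^L=z]$, then $\mathbb P(|f-g(Z^L)|>\gamma/2)\le\delta$. On the support of $Z^L$,*

$$|g(z)-g(z')|\le16\cdot2^{-L}\operatorname{dist}(z,z').$$

*Proof.* Given $Z^L$, the pieces of the path in the gaps of $G_L$ are independent, and the law of each depends only on its endpoint values. The squared gap lengths sum to at most $2^{-L}$. McDiarmid's inequality bounds the probability by $2\exp(-\gamma^22^L/128)\le\delta$.

For the second claim, couple the two conditional paths so that they agree on every gap whose endpoint values agree. They then differ on a set of length at most $2\cdot2^{-L}\operatorname{dist}(z,z')$. $\square$

### B.2 A Multiscale Sampler

A *node* at level $j\in\{0,\dots,L\}$ is a component of $(0,1)\setminus G_{j-1}$. It contains one or two points of $G_j$. There are at most $2^j$ nodes at level $j$. Write $V$ for the set of all nodes and $j(v)$ for the level of $v$. The *parents* of $v$ are the nodes at level $j(v)-1$ containing its endpoints. A node has at most two parents, which are adjacent, and at most three children, which are consecutive.

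Let $p_v$ be the conditional law of $Z$ on $G_{j(v)}\cap v$ given its values at those endpoints of $v$ that lie in $(0,1)$. Proceeding level by level, draw $W_v$ from $p_v$, using the endpoint values drawn at the previous level. Each $W_v$ takes at most $q^2$ values. Let $W^j$ collect level $j$, and let $\mu$ be the joint law of $W=(W_v)_{v\in V}$.

The sequence $W^0,\dots,W^L$ is a Markov chain. By the Markov property of $Z$ and induction, $(W^j,W^{j+1})$ has the law of $(Z^j,Z^{j+1})$. In particular, $W^L$ has the law of $Z^L$. Three successive levels need not have the law of three grids on a single path.

We need two locality facts.

**(a)** Suppose each $W_v$ is computed from a seed $U_v$ and its endpoint values. Changing one seed at level $j$ changes at most $5\cdot2^{L-j}$ coordinates of $W^L$. Indeed, the changed points initially have diameter at most $2^{-j}$. Passing from level $i$ to level $i+1$ extends their range by at most $2^{-i}$ on each side. The final diameter is less than $5\cdot2^{-j}$.

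**(b)** The children of a node, together with all their ancestors, number at most $3(L+1)$. Indeed, three consecutive nodes have at most four endpoints, and these lie in at most three consecutive nodes of the previous level.

### B.3 Information Rates

For $j(v)<L$ and $w$ in the support of $\mu$, define

$$\lambda_v(w)=\log_q\frac{\mu(w_v\mid w_{-v})}{p_v(w_v\mid\text{endpoint values})},$$

where $w_{-v}$ lists all other nodes. Let $\theta_v(w)$ be the least positive multiple of $1/(L+1)$ that is at least $\lambda_v(w)$. At level $L$, set $\theta_v=3$. Note that $\lambda_v$ is determined by the values at the children of $v$ and at their ancestors.

Call the vector $\theta=(\theta_v)$ *good* if

$$\max_v\theta_v\le3\qquad\text{and}\qquad\sum_v2^{-j(v)}\theta_v\le70.$$

The set of possible good vectors is finite and depends only on $L$.

**Lemma 2.** *For large $q$, every set $\Gamma$ with $\mathbb P(Z^L\in\Gamma)\ge\delta$ satisfies*

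$$\mu\big(\theta(W)\text{ is good},\ W^L\in\Gamma\big)\ge\delta^{2L}/4.$$

*Proof.* For a random tuple $X$, let $\mathsf h(X)$ be $-\log_q$ of the probability of its realized value. Define conditional versions, and the information density $\mathsf i(X;X'\mid X'')$, by the usual entropy identities. Chain rules then hold pointwise, and conditional independence makes $\mathsf i$ vanish.

Say that an event holds *typically* if it has probability $1-o(1)$. Since $\mathbb E q^{-\mathsf i}\le1$, every information density is typically at least $-o(1)$. If $X$ takes at most $q^a$ values, then typically $\mathsf h(X\mid X')\le a+o(1)$. We use these facts a number of times that depends only on $L$.

Let $\iota_j$ be the information density between levels $j$ and $j+1$. It is the same function of the two levels for $Z$ and for $W$.

*Step 1: for the true path $Z$, typically*

$$\sum_{j<L}2^{-j}\iota_j\le8+o(1).\tag{2}$$

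Let $n=2^{L+1}-1$ and $X_a=Z(a2^{-L-1})$ for $a\in[n]$, and let $X_0,X_{n+1}$ be constants. Identify each $G_j$ with a subset of $[n]$. Put $\phi(a,b)=\mathsf i(X_a;X_b)$, so that $\phi(a,a)=\mathsf h(X_a)$. For any index set $G$, the Markov property gives

$$\mathsf h(X_G)=\sum_{a\in G}\phi(a,a)-\sum_{a<b\text{ consecutive in }G}\phi(a,b).\tag{3}$$

For an integer interval $J=[a,b]\subset[n]$, it follows that

$$\beta_J:=\mathsf i(X_a;X_b\mid X_{a-1},X_{b+1})=\phi(a,b)-\phi(a-1,b)-\phi(a,b+1)+\phi(a-1,b+1).$$

Telescoping gives $\phi(a,b)=\sum_{J\supset[a,b]}\beta_J$. Substituting into (3) yields $\mathsf h(X_G)=\sum_{J\cap G\ne\emptyset}\beta_J$. Hence $\iota_j$ is the sum of $\beta_J$ over the intervals that meet both $G_j$ and $G_{j+1}$.

Such an interval has $|J|>2^{L-j-1}$ elements. The total coefficient of $\beta_J$ on the left of (2) is therefore at most $2^{2-L}|J|$. Typically all $\beta_J\ge-o(1)$, and

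$$\sum_J|J|\beta_J=\sum_{a\in[n]}\mathsf h(X_a)\le2^{L+1}+o(1).$$

This proves (2).

*Step 2: under $\mu$, typically all $\theta_v\le3$ and*

$$\sum_v2^{-j(v)}\theta_v\le4+2\sum_{j<L}2^{-j}\iota_j+o(1).\tag{4}$$

The first claim follows from $\lambda_v\le\mathsf h(W_v\mid W^{j(v)-1})\le2+o(1)$, where $W^{-1}$ is constant.

For the second, split level $j<L$ into two alternating sets of nodes $R$ and $R'$. No kernel involves two members of $R$, so the variables in $R$ are independent given all the others. They are also independent given $(W^{j-1},W_{R'})$, with laws $p_v$. Therefore

$$\sum_{v\in R}\lambda_v=\mathsf i(W_R;W^{j+1}\mid W^{j-1},W_{R'})=\iota_j-\mathsf i(W^{j-1},W_{R'};W^{j+1}),$$

which is typically at most $\iota_j+o(1)$. The same holds for $R'$.

Each $\lambda_v$ is itself an information density, so typically $\theta_v\le\lambda_v+1/(L+1)+o(1)$. In (4), the rounding contributes at most $1$ and level $L$ contributes at most $3$.

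*Step 3: combining the two bounds.* Inequalities (2) and (4) concern different joint laws, which we connect through their pair marginals. Let $Q$ be the law of $Z$ conditioned on $Z^L\in\Gamma$. Its density with respect to the law of $Z$ is at most $1/\delta$.

Let $Q'$ be the law of the Markov chain $W^0,\dots,W^L$ whose consecutive pairs are distributed as $(Z^j,Z^{j+1})$ under $Q$. Then $W^L\in\Gamma$ almost surely under $Q'$, and the chain rule gives $\operatorname{KL}(Q'\|\mu)\le L\log(1/\delta)$. By data processing, every event $E$ satisfies

$$Q'(E)\log\frac1{\mu(E)}\le L\log(1/\delta)+\log2.\tag{5}$$

In particular, the conclusions of Step 2 hold typically under $Q'$.

Keep the functions $\iota_j$ as defined by the original law, and let $I_j$ be $2^{-j}\iota_j$ clipped to $[0,9]$. Events that are typical for $Z$ are typical under $Q$. Step 1 and $\iota_j\ge-o(1)$ therefore give

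$$\sum_{j<L}\mathbb E_QI_j\le8+o(1),\qquad Q(2^{-j}\iota_j>I_j)=o(1).$$

These statements involve only pair marginals, so they also hold under $Q'$. By Markov's inequality, $\sum_j2^{-j}\iota_j\le32$ with $Q'$-probability at least $3/4-o(1)$. By (4), $\theta$ is good with $Q'$-probability at least $1/2$ for large $q$. Applying (5) to the event in the lemma finishes the proof. $\square$

### B.4 Short Seeds

For a good vector $\theta$, let $E_\theta$ be the set of $w$ in the support of $\mu$ with $\theta(w)=\theta$. Let the seeds $U_v$ be independent and uniform on $[m_v]$, where $m_v=\lceil q^{2\theta_v}\rceil$.

**Lemma 3.** *For each good $\theta$, there is a map $U\mapsto W(U)$ into the support of $\mu$ that computes each $W_v$ from $U_v$ and its endpoint values, and satisfies*

$$\sup_\Gamma\Big|\mathbb P\big(W(U)\in E_\theta,\ W^L(U)\in\Gamma\big)-\mu\big(E_\theta,\ W^L\in\Gamma\big)\Big|=o(1).$$

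*Proof.* For each node $v$ and each possible choice of endpoint values, draw a list of $m_v$ independent samples from $p_v$. The seed selects an entry of that list. This replaces $p_v$ by an empirical kernel supported within the support of $p_v$.

Make the replacements one at a time, in order of level. We bound the expected $\ell_1$ change, at each replacement, in the law of $W^L$ restricted to $E_\theta$. Let $\mu'$ and $\mu''$ be the joint laws before and after the replacement at $v$, and condition on the earlier lists.

Suppose $j(v)<L$. The kernels of $v$ and of its children are still the original ones in $\mu'$. Hence $\mu'(w_v\mid w_{-v})=\mu(w_v\mid w_{-v})$. For fixed $w_{-v}$, let $x_1,\dots,x_{m_v}$ be the relevant list. Then

$$\mu''(E_\theta,\,W_{-v}=w_{-v})=\mu'(w_{-v})\cdot\frac1{m_v}\sum_{i=1}^{m_v}\big(q^{\lambda_v}\mathbb I_{E_\theta}\big)(x_i,w_{-v}).$$

The summands are independent, lie in $[0,q^{\theta_v}]$, and have mean $\mu'(E_\theta\mid w_{-v})\le1$. The expected absolute deviation of their average is at most

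$$\sqrt{q^{\theta_v}/m_v}\le q^{-1/(2L+2)}.$$

Summing over $w_{-v}$, which includes $w^L$, bounds the expected change by the same quantity.

If $j(v)=L$, the empirical kernel uses $q^6$ samples on at most $q^2$ values. Its expected $\ell_1$ error is at most $q^{-2}$.

The total expected change is thus $o(1)$, and some choice of lists achieves it. $\square$

### B.5 Concentration Around Functions of Few Seeds

Fix a finite set $V$ and numbers $a_v\ge0$. Call $R\subset V$ *light* if $\sum_{v\in R}a_v<1$. A *light cylinder* in a product $\prod_v\Omega_v$ is a subset that depends only on the coordinates in one light set.

**Lemma 4.** *Fix $\varepsilon,\eta>0$, $\kappa\ge1$ and numbers $b_v\ge0$. Assume that $\sum_va_vb_v\le\varepsilon$, and that $b_v\le\varepsilon$ whenever $a_v>0$. There is an integer $M$, independent of the sets $\Omega_v$, with the following property.*

*Give a finite product $\prod_v\Omega_v$ the uniform measure. Let $F$ map it into $[-1,1]$ and change by at most $b_v$ when coordinate $v$ changes. Let $E$ be an intersection of light cylinders. Then there is a function $\widehat F$, with values in $(\varepsilon/4)\mathbb Z\cap[-1,1]$ and determined by the indicators of at most $M$ light cylinders, such that*

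$$\mathbb P\big(E,\ |F-\widehat F|>\varepsilon(3+\log\kappa)\big)\le2e^{-\kappa}\,\mathbb P(E)+\eta.$$

*Proof.* Suppose there is a counterexample for each $M$. Take their ultraproduct along a nonprincipal ultrafilter. We use two standard facts (see Elek and Szegedy, 2012):

- Ultralimits of the uniform measures of *internal* sets, meaning ultraproducts of subsets, extend to a probability measure on the σ-algebra these sets generate.
- Fubini's theorem holds for bounded measurable functions under any splitting of the coordinates into two groups.

Write $F$ and $E$ for the limit function and limit set. Let $\mathcal F_R$ be generated by the internal sets depending only on the coordinates in $R$. For a downward-closed family $\mathcal I$ of subsets of $V$, put $\mathcal F_{\mathcal I}=\bigvee_{R\in\mathcal I}\mathcal F_R$. Let $\mathcal L$ be the family of light sets. Each finite $E$ is an intersection of one cylinder per light set, so the limit $E$ lies in $\mathcal F_{\mathcal L}$.

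*Step 1: conditional independence.* Let $\mathcal I\subset\mathcal J$ be downward closed and contain $\mathcal L$. Let $R\notin\mathcal J$ have all its proper subsets in $\mathcal I$. We claim that $\mathcal F_{\mathcal I\cup\{R\}}$ and $\mathcal F_{\mathcal J}$ are independent given $\mathcal F_{\mathcal I}$.

Let $\chi$ be bounded and $\mathcal F_R$-measurable, with conditional mean zero given $\bigvee_{R'\subsetneq R}\mathcal F_{R'}$. Take a product of indicators of internal sets, each depending on one member of $\mathcal J$. Once the coordinates outside $R$ are fixed, every factor is an internal set depending on a proper subset of $R$. By Fubini's theorem, $\chi$ is orthogonal to the product. Such products generate $\mathcal F_{\mathcal J}$, so $\mathbb E[\chi\mid\mathcal F_{\mathcal J}]=0$.

Consequently, every bounded $\mathcal F_R$-measurable function has the same conditional expectation given $\mathcal F_{\mathcal J}$ as given $\mathcal F_{\mathcal I}$. This proves the claim.

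*Step 2: an entropy inequality.* Fix $s>0$ and $B\in\mathcal F_{\mathcal L}$. Put

$$X=\mathbb I_Be^{sF},\qquad X_{\mathcal I}=\mathbb E[X\mid\mathcal F_{\mathcal I}],\qquad\Phi(\mathcal I)=\mathbb E[X_{\mathcal I}\log X_{\mathcal I}].$$

In the setting of Step 1, let $X_0,X_1,X_2,X_3$ correspond to $\mathcal I,\ \mathcal I\cup\{R\},\ \mathcal J,\ \mathcal J\cup\{R\}$. They vanish off $B$ and are bounded away from zero on $B$. Integrating over $B$ and using Step 1,

$$\mathbb E\Big[X_3\log\frac{X_3X_0}{X_1X_2}\Big]\ge\mathbb E\Big[X_3-\frac{X_1X_2}{X_0}\Big]=0.$$

Equivalently,

$$\Phi(\mathcal I\cup\{R\})-\Phi(\mathcal I)\le\Phi(\mathcal J\cup\{R\})-\Phi(\mathcal J).\tag{6}$$

Starting from $\mathcal L$, add the non-light sets one at a time in order of size. Let $\Delta_R\ge0$ be the increase of $\Phi$ when $R$ is added. Put $\mathcal I_v=\mathcal L\cup2^{V\setminus\{v\}}$. Building $\mathcal I_v$ in the same order and applying (6) gives $\Phi(\mathcal I_v)-\Phi(\mathcal L)\le\sum_{R\not\ni v}\Delta_R$. Hence

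$$\Phi(2^V)-\Phi(\mathcal I_v)\ge\sum_{R\ni v}\Delta_R.$$

Every non-light set has $\sum_{v\in R}a_v\ge1$, so

$$\Phi(2^V)-\Phi(\mathcal L)\le\sum_va_v\big(\Phi(2^V)-\Phi(\mathcal I_v)\big).\tag{7}$$

*Step 3: the tail bound.* Take the minimum of each finite function over coordinate $v$, and let $F_v$ be the limit of these minima. It is $\mathcal F_{\mathcal I_v}$-measurable, and $F_v\le F\le F_v+b_v$.

If $F$ lies in an interval of length $b_v$, tilting a law by $e^{sF}$ produces relative entropy at most $\min(sb_v,s^2b_v^2)$. Indeed, the density is at most $e^{sb_v}$. Also, the relative entropy equals $\int_0^st\operatorname{Var}_t(F)\,dt$, where $\operatorname{Var}_t$ is the variance under the tilt $e^{tF}$.

Apply this conditionally on $\mathcal F_{\mathcal I_v}$. The right side of (7) is then at most

$$\sum_va_v\min(sb_v,s^2b_v^2)\,\mathbb EX\le s\varepsilon\min(1,s\varepsilon)\,\mathbb EX.$$

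Use a regular conditional law of the real variable $F$ to define $\psi(s)=\log\mathbb E[e^{sF}\mid\mathcal F_{\mathcal L}]$. Since $B$ was arbitrary, almost surely

$$s\psi'(s)-\psi(s)\le s\varepsilon\min(1,s\varepsilon).$$

This holds first for rational $s$, and then for all $s>0$ by continuity. Thus $(\psi(s)/s)'\le\varepsilon\min(1/s,\varepsilon)$.

Put $\bar F=\mathbb E[F\mid\mathcal F_{\mathcal L}]$. Integrating from $0$ to $s=\kappa/\varepsilon$ gives $\psi(s)/s\le\bar F+\varepsilon(1+\log\kappa)$. Chernoff's bound for $F$ and $-F$, integrated over $E$, yields

$$\mathbb P\big(E,\ |F-\bar F|>\varepsilon(2+\log\kappa)\big)\le2e^{-\kappa}\,\mathbb P(E).$$

*Step 4: return to finite spaces.* Round $\bar F$ to the stated grid, and approximate its level sets within the algebra generated by internal light cylinders. This gives a function $\widehat F$, determined by some finite number $M_0$ of these cylinders, with $\mathbb P(|\widehat F-\bar F|>\varepsilon/4)\le\eta/2$.

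The internal event corresponding to the event in the lemma therefore has measure at most $2e^{-\kappa}\mathbb P(E)+\eta/2$. So the finite representatives of $\widehat F$ satisfy the conclusion for a set of indices in the ultrafilter. That set contains some $M\ge M_0$, a contradiction. $\square$

### B.6 Completing the Proof

Set

$$\kappa=\log(64\delta^{-2L}),\qquad\varepsilon=\frac{\gamma}{4(3+\log\kappa)},\qquad\alpha=\max\Big\{\frac{5600}\varepsilon,\ 10(L+1)\Big\}.$$

Since $L=O(\log(1/\gamma)+\log\log(1/\delta))$, we have $\alpha=O(\gamma^{-1}\log\log(1/(\gamma\delta)))$. Choose $\eta>0$ so that $2\eta$ times the number of good vectors is at most $\delta^{2L}/16$.

For each good $\theta$, fix a sampler from Lemma 3. Given $f$, take $g$ from Lemma 1 and put $F_\theta(U)=g(W^L(U))$. By Lemma 1 and fact (a), $F_\theta$ has bounded differences $b_v=80\cdot2^{-j(v)}$. Goodness gives $\sum_v\theta_vb_v\le5600$. Define

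$$a_v=\frac{\theta_v}{\alpha}\,\mathbb I(b_v\le\varepsilon).$$

The numerical hypotheses of Lemma 4 hold. Any $3(L+1)$ nodes form a light set, so by fact (b) the event $\{W(U)\in E_\theta\}$ is an intersection of light cylinders. Lemma 4 supplies an approximation $\widehat F_\theta$, with $M$ depending only on $\gamma$ and $\delta$. Call the tuple $(\widehat F_\theta)_{\theta\text{ good}}$ the *signature* of $f$.

*There are few signatures.* The nodes with $b_v>\varepsilon$ have $\sum\theta_v\le5600/\varepsilon\le\alpha$. Every light set $R$ therefore has $\sum_{v\in R}\theta_v\le2\alpha$, and so

$$\prod_{v\in R}m_v\le2^{|V|}q^{4\alpha}.$$

A signature is specified by a bounded number of subsets of such products, together with lookup tables of bounded size. Hence there are at most $\exp(C(\gamma,\delta)q^{4\alpha})$ signatures.

*Equal signatures imply closeness.* Suppose $f$ and $f'$ share a signature, and let $\Gamma=\{|g-g'|>\gamma/2\}$. When $W^L(U)\in\Gamma$, one of $F_\theta$ and $F'_\theta$ differs from $\widehat F_\theta$ by more than $\gamma/4=\varepsilon(3+\log\kappa)$. Lemmas 3 and 4 give

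$$\mu\big(\theta(W)\text{ is good},\ W^L\in\Gamma\big)\le\sum_{\theta\text{ good}}\big(4e^{-\kappa}\mu(E_\theta)+2\eta\big)+o(1)\le\frac{\delta^{2L}}8+o(1).$$

For large $q$, Lemma 2 then forces $\mathbb P(Z^L\in\Gamma)<\delta$.

Let $\mathcal C$ contain one function $g'(Z^L)$ for each signature that occurs. By Lemma 1, every $f$ is within $\gamma$ of its representative outside an event of probability at most $2\delta$. $\square$

## C PROOF OF THEOREM 3

Let $\beta=\gamma\delta/100$, and take the cover $\mathcal C$ of Theorem 2 with accuracy $\gamma/4$ and failure probability $\beta$. For $g\in\mathcal C$ and a classifier $d$, put

$$\sigma_g=\operatorname{sign}(g)\,\mathbb I(|g|\ge\gamma/2),\qquad\operatorname{gain}(d,g)=\mathbb E\big[y\,\sigma_g(T)\,\mathbb I(\sigma_g(T)=-d(T))\big].$$

Start from $d\equiv1$. While some $g$ has empirical gain above $\beta$, overwrite $d$ by $\sigma_g$ wherever $\sigma_g\ne0$. Each update raises the empirical mean of $y\,d(T)$ by more than $2\beta$, so there are at most $1/\beta$ updates.

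At most $(|\mathcal C|+1)^{1+1/\beta}$ pairs $(d,g)$ can arise over all datasets. By Hoeffding's inequality, with

$$K=O\big(\beta^{-3}\log(|\mathcal C|+1)+\beta^{-2}\log(1/\delta)\big)$$

labels, all their gains are estimated within $\beta$ with probability at least $1-\delta/2$. On this event, the final $d$ has $\operatorname{gain}(d,g)\le2\beta$ for every $g\in\mathcal C$.

Choose $g\in\mathcal C$ such that $B=\{|g-\nu/H|\le\gamma/4\}$ has probability at least $1-\beta$. On $B\cap\{\sigma_g\ne0\}$ we have $\sigma_g\nu/H\ge\gamma/4$, so Assumption 1 gives $\sigma_g\mathbb E[y\mid T]\ge\gamma/16$. Therefore

$$2\beta\ge\frac\gamma{16}\,\mathbb P^\pi(B,\ \sigma_g=-d)-\beta.$$

On $B\cap\{|\nu|\ge\gamma H\}$ we have $\sigma_g=\operatorname{sign}\nu$. Hence $\operatorname{err}_\gamma(d)\le\beta+48\beta/\gamma\le\delta/2$. Adding the failure probability gives expected error at most $\delta$, and Theorem 2 gives the stated bound on $K$. $\square$

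## D PROOF OF THEOREM 4

Let $f=\nu/H$. For an open dyadic interval $I$, let $\mathsf E_I$ be conditional expectation given the path outside $I$. These orthogonal projections have three properties.

- If $I\subset J$, then $\mathsf E_I\mathsf E_J=\mathsf E_J\mathsf E_I=\mathsf E_J$.
- For disjoint intervals they commute, by the Markov property. Their product is conditional expectation given the path outside the union.
- If $|I|<1/(H+1)$, then $\mathsf E_I$ is the identity.

Thus they all commute, and only finitely many are nontrivial. This gives an orthogonal decomposition over families $\mathcal R$ of dyadic intervals,

$$f=\sum_{\mathcal R}f_{\mathcal R},\qquad f_{\mathcal R}=\prod_{I\in\mathcal R}(1-\mathsf E_I)\prod_{I\notin\mathcal R}\mathsf E_I\,f.$$

By the first property, $f_{\mathcal R}=0$ unless $\mathcal R$ is a tree. For a tree, the maximal dyadic intervals not in $\mathcal R$ are disjoint and cover all of $(0,1)$ except the midpoints of $\mathcal R$. By the second property, $f_{\mathcal R}$ depends only on the values at those midpoints.

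By (1), the conditional range of $f$ given the path outside $I$ has length at most $8|I|$. Therefore

$$\sum_{\mathcal R\ni I}\|f_{\mathcal R}\|_2^2=\|f-\mathsf E_If\|_2^2\le16|I|^2.$$

Fewer than $D/2$ dyadic intervals are longer than $2/D$. A tree with at least $D$ intervals thus has at least $D/2$ intervals of length at most $2/D$, and

$$\sum_{|\mathcal R|\ge D}\|f_{\mathcal R}\|_2^2\le\frac2D\sum_{|I|\le2/D}16|I|^2=\frac{128}{D^2}.$$

So the squared distance from $f$ to $\mathcal V_D$ is at most $128/D^2$.

Under linear feedback, $f$ is the regression function. For responses in $[-1,1]$, Theorem 11.3 of Györfi et al. (2002) bounds the mean-square error of clipped least squares over a linear space $\mathcal V$ by

$$C\,\frac{(1+\log K)\dim\mathcal V}{K}+8\inf_{g\in\mathcal V}\|g-f\|_2^2.$$

This proves the upper bound.

For the converse, suppose $\widehat f$ has mean-square error at most $\varepsilon^2$. By Markov's inequality, its sign (with ties broken arbitrarily) has expected error at most $1/16$ at margin $4\varepsilon$. Theorem 1 with $\gamma=4\varepsilon$ and $\delta=1/16$ has $u=1$ and $k=b$, and it gives $K\ge m^b/16$. $\square$
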